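# The Worst-Case Growth of Block Elimination with Additive Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block elimination with additive modifications (BEAM) avoids pivoting by raising the small singular values of each pivot block to a tolerance $\hat\tau\|A\|_2$. We ask how far the tolerance and the block sizes can limit its worst-case growth factor, measured in the spectral norm and in exact arithmetic. For $\hat\tau\ge2$ there is no growth. For $\hat\tau<2$ and $t$ elimination steps with sufficiently large blocks, the worst case is exactly $\hat\tau f^{t}(1/\hat\tau)$, where $f^t$ is the $t$th iterate of $f(x)=x^2+1/4$. Thus, growth can be doubly exponential in the number of blocks. For arbitrary blocks we find the exact exponent of $1/\hat\tau$ as $\hat\tau\to0$. For a constant block size $b$ we find the worst case to a relative error of $3b\hat\tau$, uniformly in the order $n$. Its exponential rate in $n$ is $1+1/\hat\tau$ for every fixed $b$ and $\hat\tau<2$. Next, for $\hat\tau<1$, a single modification can make a matrix of condition number below $1+1/\hat\tau$ exponentially ill-conditioned. Finally, random block-diagonal modifications of the same norm, but of full rank in the eliminated blocks, reduce the exponent of $1/\hat\tau$ to $t$ with high probability. This is optimal for equal block sizes.

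**Key words.** block LU, growth factor, additive modifications, static pivoting, Schur complement

**MSC codes.** 15A23, 15A42, 65F05

## 1. Introduction

Row interchanges are an expensive part of Gaussian elimination on a distributed machine. One way to avoid them is to perturb a pivot that is too small and to correct for the perturbation afterward. Static pivoting does this one entry at a time [7]. Block elimination with additive modifications (BEAM), due to Lindquist, Luszczek, and Dongarra [8], does it to the singular values of a whole pivot block. A user of BEAM chooses a relative tolerance $\hat\tau$ and a blocking. How much protection against element growth can these two choices provide?

The worst-case growth is known for partial pivoting [3], and the exponential bound for Bunch–Kaufman pivoting is essentially tight [6]. Complete and rook pivoting were recently shown to have quasi-polynomial worst-case growth [14]. For BEAM, the best results we know are those of [9]. After $t$ steps with blocks of size $b$, a determinant argument bounds the growth by roughly $\hat\tau^{-bt}$ [9, Thm. 3.2], while a matrix of Zielke attains the exponent $t$ [9, Thm. 3.3]. These two results suggest different answers to our question. If each block costs only one factor of $1/\hat\tau$, then blocking is a major improvement over static pivoting.

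We show that the true exponent is a third quantity, which we call the effective dimension of the blocking. It roughly doubles with each additional step until it reaches the block size, and then it increases by $b$ per step. Hence, for a fixed $b$, blocking does not improve the exponential rate of growth at all. Raising the tolerance does improve the rate, but growth remains exponential for every $\hat\tau<2$.

Subsections 1.1 and 1.2 define the algorithm and the effective dimension. Section 2 then studies the growth factor. All of our lower bounds for BEAM come from one construction, given in subsection 2.1. Subsection 2.2 finds the exact worst case for large blocks, subsection 2.3 treats arbitrary blocks, and subsection 2.4 sharpens the result for a constant block size.

Section 3 applies the same tools to the condition number of the modified matrix. Section 4 shows that the exponent $t$ can be recovered by choosing the modifications at random.

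### 1.1. BEAM algorithm

All matrices are real, arithmetic is exact, and $\|\cdot\|$ is the spectral norm. Singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa(A)=\|A\|\|A^{-1}\|$.

Let $A$ be a nonsingular $n\times n$ matrix with diagonal blocks of sizes $\mathbf b=(b_1,\dots,b_{t+1})$, where $t\ge1$. Subscripts on $A$ index blocks. Fix $\hat\tau>0$, and set $\tau=\hat\tau\|A\|$ and $A^{(1)}=A$. Step $k$ computes an SVD of the leading $b_k\times b_k$ block of $A^{(k)}$, the *pivot block*, and forms

$$
A^{(k)}=\begin{bmatrix}U\Sigma V^T&B\\ C&D\end{bmatrix},\qquad
\widetilde P=U\max(\Sigma,\tau I)V^T,\qquad
A^{(k+1)}=D-C\widetilde P^{-1}B .
$$

The maximum is taken entrywise. The last pivot block is modified in the same way, but leaves no trailing matrix.

The $k$th modification, $E_k=\widetilde P-U\Sigma V^T$, has norm at most $\tau$. BEAM is ordinary block elimination applied to $\widetilde A=A+E$, where $E=E_1\oplus\dots\oplus E_{t+1}$. We call $A$ *modification-free* if $E=0$, that is, if no pivot block has a singular value below $\tau$.

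For a singular pivot block, $\widetilde P$ depends on the choice of SVD. Our upper bounds hold for every choice. Our examples for BEAM have nonsingular pivot blocks, so they do not depend on it.

We use the blockwise growth factor of [9] and denote its worst case by $g$:

$$
\mathrm P_2=\max_{1\le k\le t+1}\frac{\|A^{(k)}\|}{\|A\|},\qquad g(\mathbf b,\hat\tau)=\sup_A \mathrm P_2 .
$$

BEAM commutes with positive scaling. Unless stated otherwise, the proofs therefore take $\tau=1$ and $\|A\|=1/\hat\tau$.

### 1.2. The effective dimension of a blocking

Given block sizes $b_1,\dots,b_k$, define

$$
N_{k+1}=1,\qquad N_i=N_{i+1}+\min(b_i,N_{i+1})\quad(i=k,\dots,1),\qquad d(b_1,\dots,b_k)=N_1-1. \tag{1.1}
$$

We call $d_k=d(b_1,\dots,b_k)$ the *effective dimension* of the first $k$ blocks, and set $d_0=0$. The recurrence is monotone, so $d_k$ is nondecreasing in $k$. Furthermore,

$$
k\le d_k\le\min(2^k-1,\ b_1+\dots+b_k).
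$$

For a constant block size $b$ and $\ell=\lceil\log_2b\rceil$,

$$
d_k+1=\begin{cases}2^k,&k\le\ell,\\ 2^\ell+(k-\ell)b,&k\ge\ell.\end{cases} \tag{1.2}
$$

This count is familiar from parallel computation [10]. It is the number of operands that $b$ processors can combine in $k$ rounds of binary operations.

## 2. Growth factors

The upper bound of [9] compares two expressions for a leading minor: the product of its singular values and the product of the pivot determinants. For that comparison to be tight, all but one of the singular values of the leading submatrix must be large, while every pivot block must be small. It is observed in [9] that these requirements pull in opposite directions. The effective dimension measures how far they can be reconciled.

### 2.1. Matrices with large growth

One pivot can merge two singular values into a number close to their product. Let $\tau=1$, and let $x,y,a>0$ satisfy $1-x\le a\le\min(1,y)$. Define

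$$
K_a(x,y)=\begin{bmatrix}-a&\beta\\ \beta&x-y+a\end{bmatrix},\qquad \beta=\sqrt{(y-a)(x+a)} .
$$

This matrix has trace $x-y$ and determinant $-xy$, so its singular values are $x$ and $y$. BEAM replaces the scalar pivot $-a$ by $-1$ and produces the Schur complement

$$
\mu_a(x,y)=x+(y-a)(x+a-1)\ \ge x.
$$

We use three choices of $a$:

$$
\mu_1(x,y)=xy,\qquad
\mu_{1/2}(x,y)-\tfrac12=(x-\tfrac12)(y+\tfrac12),\qquad
\lim_{a\downarrow0}\mu_a(x,y)-1=(x-1)(y+1). \tag{2.1}
$$

The first is available when $y\ge1$, the second when $x,y\ge\frac12$, and the third when $x\ge1$.

A *merging schedule* of length $k$ starts with a list of positive numbers. In round $i=1,\dots,k$, it selects at most $b_i$ disjoint pairs $(x,y)$ from the list and replaces each pair by $\mu_a(x,y)$ for some admissible $a$. After round $k$ a single number must remain, which is the *value* of the schedule.

**Lemma 2.1.** *Consider a merging schedule of length $k\le t$ and value $s$. Extend its initial list to $n$ numbers by adding arbitrary positive fillers. Then there is a symmetric matrix $A$ with these singular values such that BEAM with $\tau=1$ has the following properties.*

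1. *$A^{(k+1)}$ is diagonal, with one diagonal entry equal to $s$ and the others equal to fillers.*
2. *Each singular value of the first $k$ pivot blocks is a filler or one of the parameters $a$.*

*Proof.* Let round $i$ have $r_i\le b_i$ merges. The initial list has $1+\sum r_i$ entries. Hence there are exactly enough fillers to assign $b_i-r_i$ of them to each block $i\le k$, and the rest to all but one position of the trailing matrix. Let $M_{k+1}$ be the diagonal matrix formed from $s$ and those last fillers.

We proceed backward. Suppose that $M_{i+1}$ is symmetric, and that its singular values are the list after round $i$ together with the fillers assigned to positions after block $i$. Write $M_{i+1}=Q\Lambda Q^T$ with $Q$ orthogonal and $\Lambda$ diagonal, and put $b_i$ new coordinates in front of those of $\Lambda$.

Each merge of round $i$ corresponds to its own diagonal entry $\pm\mu_a(x,y)$ of $\Lambda$. Pair the coordinate of that entry with a new coordinate. Place $\pm K_a(x,y)$ on the pair, with the same sign and with the new coordinate first. Keep the other entries of $\Lambda$, and put the fillers of block $i$ in the remaining new diagonal positions.

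Up to a permutation, the resulting matrix $M'$ is a direct sum of scalars and $2\times2$ matrices. Its singular values are therefore the list before round $i$, together with the fillers from block $i$ onward. Its pivot block is diagonal, and one step of BEAM turns $M'$ into $\Lambda$. So one step turns $M_i=(I\oplus Q)M'(I\oplus Q)^T$ into $M_{i+1}$. Take $A=M_1$. ∎

If the initial numbers and the fillers all equal $1/\hat\tau$, then $\hat\tau A$ is symmetric and orthogonal, and its growth factor is at least $\hat\tau s$.

### 2.2. Large blocks

With $\tau=1$, the triangle inequality shows that one step takes a matrix of norm $x$ to one of norm at most $x+x^2$. However, the four blocks of a matrix cannot all be extremal at once. The constraint among them is the one that underlies norm-preserving completions [4, 11], and it gives the sharp bound.

**Lemma 2.2.** *Let one step of BEAM with $\tau=1$ take $M$ to $S$. Then $\|S\|\le F(\|M\|)$, where $F(x)=x+\max(0,x-\frac12)^2$.*

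*Proof.* Let $H=\begin{bmatrix}0&M\\M^T&0\end{bmatrix}$, and move the two copies of the pivot coordinates to the front. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of the pivot block used by BEAM. In the basis $(u_j,\pm v_j)/\sqrt2$ of the leading coordinates,

$$
H=\begin{bmatrix}\Lambda&B\\B^T&D\end{bmatrix},
$$

where $\Lambda$ is diagonal with entries $\pm\sigma_j$. Modifying $M$ replaces $\Lambda$ by the diagonal matrix $\widetilde\Lambda$ with entries $\pm\max(\sigma_j,1)$. Moreover,

$$
D-B^T\widetilde\Lambda^{-1}B=\begin{bmatrix}0&S\\S^T&0\end{bmatrix},
$$

and the largest eigenvalue of this matrix is $\|S\|$.

Fix $x>\|M\|$. Both $xI-H$ and $xI+H$ are positive definite, so

$$
D\preceq xI-B^T(xI-\Lambda)^{-1}B,\qquad -D\preceq xI-B^T(xI+\Lambda)^{-1}B .
$$

Adding these inequalities shows that $Y=(x^2I-\Lambda^2)^{-1/2}B$ has norm at most $1$. The first inequality gives

$$
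D-B^T\widetilde\Lambda^{-1}B\preceq xI+Y^T\Delta Y,\qquad
\Delta=-(xI+\Lambda)-(x^2I-\Lambda^2)\widetilde\Lambda^{-1}.
$$

The matrix $\Delta$ is diagonal, and its entries belonging to $+\sigma_j$ are negative. The entry belonging to $-\sigma_j$ is

$$
\frac{x^2-\sigma_j^2}{\max(\sigma_j,1)}-(x-\sigma_j)
\le(x-\sigma_j)(x+\sigma_j-1)
=(x-\tfrac12)^2-(\sigma_j-\tfrac12)^2 .
$$

This is at most $(x-\frac12)^2$. When $x\le\frac12$ it is negative, because $\sigma_j<x$. Thus $\|S\|\le F(x)$, and we let $x\downarrow\|M\|$. ∎

**Theorem 2.3.** *Let $f(x)=x^2+\frac14$, and let $f^t$ be its $t$th iterate.*

1. *If $\hat\tau\ge2$, then $g(\mathbf b,\hat\tau)=1$ for every blocking.*
2. *If $\hat\tau<2$, then every blocking satisfies*
$$g(\mathbf b,\hat\tau)\le\hat\tau f^{t}(1/\hat\tau).$$
*If also $b_i\ge2^{t-i}$ for $1\le i\le t$, then equality holds and is attained by a symmetric orthogonal matrix.*

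*Proof.* The function $F$ is increasing and satisfies $F(x)\ge x$. It is the identity on $[0,\frac12]$ and equals $f$ on $[\frac12,\infty)$. Iterating Lemma 2.2 from $\|A\|=1/\hat\tau$ gives both upper bounds, and $\mathrm P_2\ge1$ always holds.

For the equality, start with $2^t$ copies of $1/\hat\tau>\frac12$. In round $i$, merge the whole list in $2^{t-i}$ pairs with $a=\frac12$. Since $\mu_{1/2}(x,x)=f(x)$, this schedule has value $f^t(1/\hat\tau)$. Apply Lemma 2.1. ∎

For $x>\frac12$, the increments $f(x)-x=(x-\frac12)^2$ increase along the orbit, so the orbit eventually exceeds $2$. After that, each step at least squares it. Therefore, for every fixed $\hat\tau<2$, the worst case over all blockings is doubly exponential in $t$. The extremal matrices have order at least $2^t$.

### 2.3. Arbitrary blocks

Small blocks limit the number of merges in a round. To show that no other construction evades this limit, we compress an arbitrary elimination to one of order $d_k+1$. As in interpolatory model reduction, the compression keeps only the directions needed to reproduce one scalar output.

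**Lemma 2.4.** *Let $T$ have diagonal blocks of sizes $b_1,\dots,b_k,1$. Suppose that ordinary block elimination of the first $k$ blocks leaves the scalar $s$, and that those $k$ pivot blocks have all singular values at least $1$. Then there are matrices $W_0$ and $Z_0$, each with $d_k$ orthonormal columns, such that*

$$
(Z_0\oplus1)^T\,T\,(W_0\oplus1)=\begin{bmatrix}G&p\\q^T&r\end{bmatrix},\qquad |\det G|\ge1,\qquad r-q^TG^{-1}p=s .
$$

*Proof.* We use induction on $k$. For $k=0$, the matrix $G$ is empty and has determinant $1$. Otherwise, write

$$
T=\begin{bmatrix}P&B\\C&D\end{bmatrix},\qquad S=D-CP^{-1}B,
$$

where $P$ has order $b_1$. Let $W'=W_0'\oplus1$ and $Z'=Z_0'\oplus1$ be the matrices that the induction hypothesis provides for $S$. In the notation of (1.1), each has $N_2$ columns.

Choose $W_1$ with $\min(b_1,N_2)$ orthonormal columns whose span contains the columns of $P^{-1}BW'$. Then $P^{-1}BW'=W_1Y$ for some $Y$. Take a thin QR factorization $PW_1=Z_1R$. The singular values of $R$ are at least $1$, and $Z_1^TBW'=Z_1^TPW_1Y=RY$. Hence

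$$
(Z_1\oplus Z')^T\,T\,(W_1\oplus W')=\begin{bmatrix}R&RY\\ Z'^TCW_1&Z'^TDW'\end{bmatrix}.
$$

This matrix has order $N_1=d_k+1$. The Schur complement of $R$ in it is

$$
Z'^TDW'-Z'^TCW_1Y=Z'^TSW'.
$$

Set $W_0=W_1\oplus W_0'$ and $Z_0=Z_1\oplus Z_0'$. Since $|\det R|\ge1$, both claims follow from the induction hypothesis and the quotient formula for Schur complements. ∎

We now apply the determinant argument of [9] to the compressed matrix. The resulting bound uses the individual singular values of $A$.

**Theorem 2.5.** *Let $1\le k\le t$. Every $A$ satisfies*

$$
\|A^{(k+1)}\|+\tau\ \le\ \tau\prod_{i=1}^{d_k+1}\Bigl(1+\frac{\sigma_i(A)}{\tau}\Bigr). \tag{2.2}
$$

*Conversely, if $\hat\tau\le1$, then for any prescribed positive singular values there is a symmetric $A$ with those singular values and*

$$
\|A^{(k+1)}\|\ \ge\ \tau\prod_{i=1}^{d_k+1}\max\Bigl(1,\frac{\sigma_i(A)}{\tau}\Bigr). \tag{2.3}
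$$

*Proof.* Let $\tau=1$. Choose unit vectors $u,v$ with $s=u^TA^{(k+1)}v=\|A^{(k+1)}\|$. Lemma 2.4 applies to

$$
T=(I\oplus u)^T\bigl(A+(E_1\oplus\dots\oplus E_k\oplus0)\bigr)(I\oplus v).
$$

The compressed matrix has order $d_k+1$ and the form $A'+(E'\oplus0)$, where $\|E'\|\le1$. Here $A'$ is obtained by multiplying $A$ on both sides by matrices of norm one, so $\sigma_i(A')\le\sigma_i(A)$.

Adding $1$ to the last diagonal entry changes the Schur complement from $s$ to $s+1$. Since $\|E'\oplus1\|=1$, Weyl's inequality gives

$$
s+1\le(s+1)|\det G|=\bigl|\det\bigl(A'+(E'\oplus1)\bigr)\bigr|\le\prod_{i=1}^{d_k+1}(\sigma_i(A)+1).
$$

This is (2.2).

For (2.3), start with those of $\sigma_1,\dots,\sigma_{d_k+1}$ that are at least $1$. This list is nonempty because $\sigma_1=1/\hat\tau$. In each round, merge as many pairs as possible with $a=1$. If there are $j\le N_i$ entries before round $i$, then by (1.1) the number afterward is

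$$
\max(j-b_i,\lceil j/2\rceil)\le N_{i+1}.
$$

So one number remains after round $k$, and it is the product of the initial list. Apply Lemma 2.1, using the other singular values as fillers. ∎

**Corollary 2.6.** *For every blocking and $0<\hat\tau\le1$,*

$$
\hat\tau^{-d_t}\le g(\mathbf b,\hat\tau)\le(1+\hat\tau)^{d_t+1}\,\hat\tau^{-d_t}.
$$

*The largest growth factor of a modification-free matrix is exactly $\hat\tau^{-d_t}$. It is attained at the last step by a symmetric orthogonal matrix.*

*Proof.* The upper bound follows from (2.2), since $\sigma_i(A)/\tau\le1/\hat\tau$ and $d_k\le d_t$. If $E=0$, the proof of (2.2) gives the stronger bound $s\le|\det A'|\le\hat\tau^{-d_k-1}$. Hence $\mathrm P_2\le\hat\tau^{-d_t}$ in that case.

For the lower bound, use the construction for (2.3) with $k=t$ and all singular values equal to $1/\hat\tau$. Every parameter $a$ is $1$, and the fillers and the value are at least $1$. By Lemma 2.1, the matrix is modification-free. ∎

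The last part of the corollary is a statement about ordinary block LU [5]. It gives the exact protection against growth that is provided by a lower bound on the singular values of the pivot blocks.

### 2.4. Constant block size

The bounds of Corollary 2.6 separate once $d_t\hat\tau$ is large. For a constant block size, the upper bound is the accurate one. Its extra factor comes from the modifications themselves.

**Theorem 2.7.** *Let all blocks have size $b$, so that $n=(t+1)b$ and $d_t$ is given by (1.2). For every $t\ge1$ and $\hat\tau>0$,*

$$
1-3b\hat\tau\ \le\ \frac{g(\mathbf b,\hat\tau)}{\hat\tau\,(1+1/\hat\tau)^{d_t+1}}\ \le\ 1. \tag{2.4}
$$

*For fixed $b$ and $\hat\tau$,*

$$
\lim_{t\to\infty}g(\mathbf b,\hat\tau)^{1/n}=\begin{cases}1+1/\hat\tau,&\hat\tau<2,\\ 1,&\hat\tau\ge2.\end{cases} \tag{2.5}
$$

*Proof.* Let $y=1/\hat\tau$ and $\ell=\lceil\log_2b\rceil$, so that $b\le2^\ell<2b$. The upper bound in (2.4) follows from (2.2). For the lower bound we may assume $3b\hat\tau<1$. We use

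$$
\frac y{1+y}\ge1-\hat\tau,\qquad\frac{y-1}{y+1}\ge1-2\hat\tau .
$$

If $t\le\ell$, then $d_t+1<2b$. Corollary 2.6 then bounds the ratio in (2.4) below by $(1-\hat\tau)^{2b}\ge1-2b\hat\tau$.

If $t>\ell$, start with $d_t+1$ copies of $y$, and call $b$ of them accumulators. In each of the first $t-\ell$ rounds, replace every accumulator $x$ by $\mu_a(x,y)$, using a fresh copy of $y$. By (2.1), as $a\downarrow0$ each accumulator tends to

$$
1+(y-1)(1+y)^{t-\ell}\ \ge\ (1-2\hat\tau)(1+y)^{t-\ell+1}.
$$

The list now consists of the accumulators and $2^\ell-b$ copies of $y$. Multiply these together with $a=1$ in the last $\ell$ rounds, which takes at most $b$ merges per round. The limiting value of the schedule is at least

$$
(1-2\hat\tau)^b(1-\hat\tau)^{2^\ell-b}(1+y)^{d_t+1}\ge(1-3b\hat\tau)(1+y)^{d_t+1}.
$$

Lemma 2.1 applies for each small $a>0$, which proves (2.4).

The second case of (2.5) is part of Theorem 2.3. In the first case, the upper bound follows from (2.4), because $d_t/n\to1$. For the lower bound, again start with $b$ accumulators equal to $y>\frac12$. Merging an accumulator $x$ with a fresh $y$ using $a=\frac12$ multiplies $x-\frac12$ by $y+\frac12>1$. So every accumulator is at least $2$ after $t_0$ rounds, where $t_0$ depends only on $\hat\tau$.

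For $t\ge t_0+\ell$, continue for $t-t_0-\ell$ rounds with $a\downarrow0$. Then multiply the accumulators together in the last $\ell$ rounds. Lemma 2.1 gives

$$
g(\mathbf b,\hat\tau)\ge\hat\tau(1+y)^{b(t-t_0-\ell)},
$$

and taking $n$th roots completes the proof. ∎

### 2.5. Discussion

Table 2.1 compares the exact exponent with the previous bounds. With few blocks, the determinant bound is far too large. With many blocks its exponent is nearly attained, and Zielke's matrix is far from the worst case.

**Table 2.1.** *Exponent of $1/\hat\tau$ in the worst-case growth for block size 64.*

| $n$ | Lower bound [9] | Exact value $d_t$ | Upper bound [9] |
|---:|---:|---:|---:|
| 256 | 3 | 7 | 192 |
| 448 | 6 | 63 | 384 |
| 1024 | 15 | 639 | 960 |
| 16384 | 255 | 15999 | 16320 |

For example, with $\hat\tau=10^{-5}$, seven blocks of size 64 suffice for an orthogonal matrix to have growth $10^{315}$. This exceeds the range of double precision.

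For $b=1$, BEAM is static pivoting in a fixed order with sign-preserving replacement of small pivots. Its worst-case growth is therefore $(1+1/\hat\tau)^{n-1}$, up to a factor $1+O(\hat\tau)$ that is uniform in $n$.

The lower bounds also hold for blockwise growth in the max-norm. Indeed, the final trailing matrix in Lemma 2.1 is diagonal, and $\|A\|_{\max}\le\|A\|$. Because the examples are symmetric and orthogonal, neither symmetry nor a small condition number excludes them. Orthogonal matrices are also extremal for 2-norm growth under partial pivoting [3].

Large modifications were already known to prevent growth in another setting. Ballard et al. [2] add an adaptively chosen diagonal sign matrix to a matrix with orthonormal columns and factor the result stably without pivoting. For BEAM's rule, (2.5) locates the transition exactly. At $\hat\tau=2$ the rate jumps from $3/2$ to $1$.

## 3. Conditioning of the modified matrix

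The modifications are removed by the Woodbury formula or by iterative refinement, and both depend on the conditioning of $\widetilde A$. When $\hat\tau\kappa(A)<1$, the standard perturbation bound gives

$$
\|\widetilde A^{-1}\|\le\frac{\|A^{-1}\|}{1-\hat\tau\kappa(A)}. \tag{3.1}
$$

Without that assumption, [9, Thm. 3.2] bounds the inverse of each leading block submatrix with an exponent equal to its order. The order can be replaced by the effective dimension, and by nothing smaller.

**Theorem 3.1.** *For $1\le k\le t+1$,*

$$
\|A\|\,\|(\widetilde A_{1:k,1:k})^{-1}\|\le(1+\hat\tau)^{d_k-1}\,\hat\tau^{-d_k}.
$$

*If $A$ is modification-free, the factor $(1+\hat\tau)^{d_k-1}$ can be omitted. For $\hat\tau\le1$, there is a symmetric modification-free matrix with singular values $1,\dots,1,\hat\tau^{d_{t+1}}$.*

*Proof.* Let $\tau=1$ and $M=\widetilde A_{1:k,1:k}$. Choose unit vectors with $u^TM^{-1}v=\|M^{-1}\|$, and apply Lemma 2.4 to $\begin{bmatrix}M&v\\u^T&0\end{bmatrix}$. In its conclusion, $\|p\|\le1$, $\|q\|\le1$, $r=0$, and $\|G\|\le\|M\|$. Hence

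$$
\|M^{-1}\|=|q^TG^{-1}p|\le\|G^{-1}\|\le\frac{\|G\|^{d_k-1}}{|\det G|}\le\|M\|^{d_k-1}.
$$

Both upper bounds follow, because $\|M\|\le1+1/\hat\tau$ in general and $\|M\|\le1/\hat\tau$ when $E=0$.

For the example, append a block of size $1$ to the blocking. Corollary 2.6 gives a modification-free symmetric orthogonal matrix

$$
Q=\begin{bmatrix}A&w\\w^T&\rho\end{bmatrix}
$$

whose last Schur complement is $s=\hat\tau^{-d_{t+1}}$. Since $Q^{-1}=Q$, block inversion gives $\rho=1/s$. Also, $A^2=I-ww^T$ and $\|w\|^2=1-\rho^2$. So $A$ has singular values $1,\dots,1,\rho$. It has the same norm as $Q$, and its pivot blocks are the first $t+1$ pivot blocks of $Q$. Thus it is modification-free. ∎

In particular, for $\hat\tau\le1$, a matrix whose pivot blocks have no singular value below $\hat\tau\|A\|$ satisfies the sharp bound $\kappa(A)\le\hat\tau^{-d_{t+1}}$. This quantifies the worst-case gap between pivot blocks and leading submatrices that is discussed in [9, Sec. 4].

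The example in Theorem 3.1 is ill-conditioned before BEAM is applied. In the experiments of [9, Sec. 3.1], the modifications themselves did little harm to the conditioning, even when $\hat\tau\kappa(A)\ge1$. However, this can fail just outside the range of (3.1).

**Theorem 3.2.** *Let $\hat\tau<1$ and $d'=d(b_2,\dots,b_{t+1})$. There is a symmetric matrix $A$ for which BEAM changes exactly one singular value of one pivot block, and*

$$
\hat\tau\kappa(A)<1+\hat\tau,\qquad\kappa(\widetilde A)\ge\hat\tau^{-d'-1}.
$$

*Proof.* Here we construct $A$ with $\|A\|=1$, so that $\tau=\hat\tau$. Apply the construction of Theorem 3.1 to the block sizes $b_2,\dots,b_{t+1}$. It gives a symmetric matrix $S$ whose pivot blocks have no singular value below $\tau$. One singular value of $S$ is $\lambda=\tau^{d'}\le\tau$, and any others equal $1$. After changing the sign of $S$ if necessary, $Sz=-\lambda z$ for a unit vector $z$.

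Define

$$
\theta=\frac{(\tau-a)(1-a)+\tau\lambda}{1+\tau-a},\qquad\beta^2=\tau(1-\theta-a+\lambda).
$$

At $a=0$ we have $\tau/(1+\tau)<\theta\le\tau$. So we can fix a small $a\in(0,\tau)$ for which $\tau/(1+\tau)<\theta<1$ and $\beta^2>0$. Let

$$
A=I_{b_1-1}\oplus\begin{bmatrix}a&\beta z^T\\ \beta z&S+(\beta^2/\tau)zz^T\end{bmatrix}.
$$

The plane spanned by the last coordinate of the first block and by $z$ is invariant under $A$. On it, $A$ acts as

$$
\begin{bmatrix}a&\beta\\ \beta&\beta^2/\tau-\lambda\end{bmatrix}. \tag{3.2}
$$

This matrix has trace $1-\theta$ and determinant $-\theta$, so its eigenvalues are $1$ and $-\theta$. All other eigenvalues of $A$ are $\pm1$. Hence $\|A\|=1$ and $\kappa(A)=1/\theta<1+1/\tau$.

The first step of BEAM replaces $a$ by $\tau$ and leaves $A^{(2)}=S$, so no later modification occurs. After this replacement, (3.2) has determinant $-\tau\lambda$, and its larger eigenvalue is still at least $1$. Therefore $\kappa(\widetilde A)\ge1/(\tau\lambda)$. ∎

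For $b_1=\dots=b_{t+1}=1$, the theorem gives $\kappa(\widetilde A)\ge\hat\tau^{-n}$ from a single perturbed pivot.

## 4. Randomized modifications

It remains to ask whether the exponent $d_t$ is inherent in small block-diagonal modifications or is a consequence of how BEAM selects them. For arbitrary $E_1,\dots,E_t$, define $A^{(k)}$ and $\mathrm P_2$ as before, with $E_k$ added to the $k$th pivot block. A singular pivot in the first $t$ steps counts as infinite growth.

By Corollary 2.6, for $\hat\tau\le1$, any rule that leaves a pivot block unchanged whenever its singular values are at least $\tau$ has worst-case growth at least $\hat\tau^{-d_t}$. A better rule must therefore sometimes modify blocks that appear acceptable. It suffices to perturb every eliminated block at random.

We use two known bounds; see [13, Thm. 3.3 and the proof of Thm. 3.1]. Let $G$ be a $b\times b$ matrix of independent standard normal entries. For any fixed $b\times b$ matrix $K$ and any $\epsilon,x>0$,

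$$
\Pr\bigl(\|(K+\epsilon G)^{-1}\|\ge x\bigr)\le\frac{2.35\sqrt b}{\epsilon x},\qquad
\Pr\bigl(\|G\|\ge2\sqrt b+x\bigr)\le e^{-x^2/2}. \tag{4.1}
$$

Our proof adapts the fractional moment method of Aizenman and Molchanov [1], in the form used by Peled, Schenker, Shamis, and Sodin [12] for Hermitian matrices with random diagonal blocks. The lower bound is a block version of the mechanism in [9, Thm. 3.3].

**Theorem 4.1.** *Let $\hat\tau\le1$ and $0<\eta<1$. Set $b=\max_{k\le t}b_k$ and $\omega=2\sqrt b+\sqrt{2\ln(2t/\eta)}$.*

1. *Fix $A$, and let $E_k=(\tau/\omega)G_k$ for $k\le t$, where the $G_k$ are independent standard normal matrices. With probability at least $1-\eta$, every $E_k$ has norm at most $\tau$ and*
$$\mathrm P_2\le16\,\eta^{-2}(t!)^2\bigl(22\,\omega\sqrt b\bigr)^t\,\hat\tau^{-t}.$$
2. *If all blocks have the same size, there is a permutation matrix for which every choice of modifications with $\|E_k\|\le\tau$ gives $\mathrm P_2\ge\hat\tau^{-t}$.*

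*Proof.* Scale so that $\|A\|=1$, and let $\gamma=2.35\,\omega\sqrt b/\hat\tau\ge1$. For $J\subseteq\{1,\dots,t\}$, let $X^J$ be the inverse of the principal submatrix of the modified matrix on the blocks in $J$. These inverses exist almost surely. Set $\|X^\emptyset\|=0$.

For $i\in J$ and $J'=J\setminus\{i\}$, block inversion gives

$$
X^J_{i,i}=\bigl(A_{i,i}-A_{i,J'}X^{J'}A_{J',i}+E_i\bigr)^{-1},\qquad
X^J_{J',i}=-X^{J'}A_{J',i}X^J_{i,i}.
$$

Summing over the block columns of $X^J$, we obtain

$$
\|X^J\|\le\sum_{i\in J}\bigl(1+\|X^{J\setminus\{i\}}\|\bigr)\|X^J_{i,i}\|. \tag{4.2}
$$

The matrix $X^{J'}$ does not depend on $G_i$. So (4.1) implies

$$
\mathbb E\bigl[\|X^J_{i,i}\|^{1/2}\bigm| G_j,\ j\ne i\bigr]\le\int_0^\infty\min(1,\gamma/x^2)\,dx=2\sqrt\gamma .
$$

Let $h_j=\max_{|J|=j}\mathbb E\,(1+\|X^J\|)^{1/2}$, so that $h_0=1$ and $h_j\ge1$. By (4.2) and the subadditivity of the square root,

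$$
h_j\le1+2j\sqrt\gamma\,h_{j-1}\le3j\sqrt\gamma\,h_{j-1}.
$$

Thus $h_j\le j!\,(3\sqrt\gamma)^j$. The Schur complement formula gives $\|A^{(k+1)}\|\le1+\|X^{\{1,\dots,k\}}\|$, and hence

$$
\mathbb E\,\mathrm P_2^{1/2}\le\sum_{k=1}^th_k\le2\,t!\,(3\sqrt\gamma)^t .
$$

By Markov's inequality, $\mathrm P_2\le16\eta^{-2}(t!)^2(9\gamma)^t$ except with probability at most $\eta/2$. By (4.1), the probability that some $\|E_k\|$ exceeds $\tau$ is also at most $\eta/2$. This proves the first part.

For the second part, take the block cyclic shift with $A_{k,k+1}=I$ for $k\le t$ and $A_{t+1,1}=I$. Elimination changes only the last block row, so the modified pivot blocks are $E_1,\dots,E_t$. If they are nonsingular, then

$$
A^{(t+1)}=(-1)^tE_1^{-1}\cdots E_t^{-1}.
$$

Every singular value of this product is at least $\hat\tau^{-t}$. ∎

Theorem 4.1 determines the optimal exponent of $1/\hat\tau$ for a fixed blocking with equal blocks. We do not claim that its constant is sharp. Furthermore, the random modifications have full rank in each eliminated block, so they give up the inexpensive Woodbury correction that BEAM allows when it makes few modifications.

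## 5. Conclusions

The worst-case growth of BEAM is governed by the effective dimension of the blocking, which counts how many singular values the elimination can multiply together. This count is the exact exponent of $1/\hat\tau$ for both the growth factor and the condition number of the modified matrix.

We found the worst-case growth exactly in three cases: for $\hat\tau\ge2$, for sufficiently large blocks, and for modification-free matrices. For small blocks with modifications, we obtained two-sided bounds rather than an exact formula. For a constant block size $b$, those bounds agree to a relative error of $3b\hat\tau$, and the exponential rate is the same as for static pivoting.

A single modification can also destroy the conditioning while $\hat\tau\kappa(A)<1+\hat\tau$. Finally, random modifications of the same norm reduce the cost to one power of $1/\hat\tau$ per eliminated block, which is optimal for equal block sizes. All of these are worst-case results, and they do not describe the growth on typical matrices.
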